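# Vine Copula Regression Without Smoothness: The Exact Minimax Rate for a Known Covariate Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations regression by simplified vine copulas requires when the pair copulas are neither parametric nor smooth. The response takes values in $[0,1]$ and is a leaf of the vine. The $d\ge4$ covariates have an arbitrary, known density. For each pair copula involving the response, the conditional distribution function has at most $K$ monotone pieces in the conditioning variable. We prove that the minimax mean integrated squared error is of order $\min\{1,(Kd^{5/2}/n)^{1/3}\}$, with universal constants and no logarithmic factors. Least squares attains this rate while selecting the order of the covariates. It satisfies an oracle inequality under arbitrary misspecification, with an explicit extra term when the covariate law is estimated. For independent covariates and fixed $K$, unknown margins do not change the rate. The results are statistical: no efficient algorithm is claimed.

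## 1 Introduction

Let $Y$ be a response with values in $[0,1]$ and distribution function $F_0$, and let $\boldsymbol X=(X_1,\dots,X_d)^\top$ be covariates with a Lebesgue density. Noh, El Ghouch and Bouezmarni (2013) proposed to estimate $m(\boldsymbol x)=\mathbb E(Y\mid \boldsymbol X=\boldsymbol x)$ through the copula of $(Y,\boldsymbol X)$. For several covariates they used pair-copula decompositions. In Section 5.2 of their discussion paper they observed that $m$ can be written as a weighted mean involving only the $d$ pair copulas that contain $Y$, and they left the resulting method for later study.

To describe that model, put
$$v_j=P(X_j\le x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1}),\qquad R(\boldsymbol x)=\boldsymbol v=(v_1,\dots,v_d).$$
The vector $\boldsymbol V=R(\boldsymbol X)$ is uniform on $[0,1]^d$ (Rosenblatt, 1952). Suppose that the copula $C_j$ of $(Y,X_j)$ given $X_1,\dots,X_{j-1}$ does not depend on the conditioning values. This is the simplifying assumption. With $h_j(u|v)=\partial C_j(u,v)/\partial v$, it gives
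$$P(Y\le y\mid \boldsymbol X=\boldsymbol x)=G(y|\boldsymbol v):=h_d\big(\cdots h_2(h_1(F_0(y)|v_1)|v_2)\cdots\big|v_d\big),\tag{1}$$
$$m(\boldsymbol x)=\mu(\boldsymbol v):=1-\int_0^1G(y|\boldsymbol v)\,dy.\tag{2}$$
We call a law of the form (1) a *regression vine*. No simplifying assumption is made about the law of $\boldsymbol X$. Two examples indicate the scope of the model.

- If $(Y,\boldsymbol X)$ has a Gaussian copula, then (1) holds with Gaussian pair copulas.
- Let $Y=g(\sum_j f_j(X_j)+e)$, where $g$ is continuous and strictly increasing, the variables $X_1,\dots,X_d,e$ are independent, and $e$ has a positive density. Let $F_j$ and $G_j$ be the distribution functions of $X_j$ and of $\sum_{i>j}f_i(X_i)+e$. Then (1) holds with $h_j(u|v)=G_j\{G_{j-1}^{-1}(u)-f_j(F_j^{-1}(v))\}$.

Model (1) underlies D-vine regression (Kraus and Czado, 2017) and its nonparametric versions (Tepegjozova et al., 2022). The main hope for it is that it resists the curse of dimensionality. Parametric pair copulas do not settle this, since they can miss even the shape of $m$ (Dette et al., 2014).

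Two kinds of guarantee are available. Nagler and Czado (2016) showed that a smooth simplified vine density can be estimated at the bivariate rate, and Nagler and Vatter (2024) gave an asymptotic theory for regression functionals based on estimated copulas. These results fix $d$, so they do not say how the required sample size grows with it. Gauss and Nagler (2025) let $d$ grow, but treat parametric pair copulas under conditions that limit error propagation between trees.

We solve the nonparametric problem jointly in $n$ and $d$ when the covariate law is known. For stochastically monotone pair copulas and $d\ge 4$, the minimax squared error is of order
$$\min\{1,\ d^{5/6}n^{-1/3}\}.$$
The pair copulas need not have densities, and their dependence need not decay along the vine. By comparison, coordinatewise monotonicity of a regression function on $[0,1]^d$ gives only the rate $n^{-1/d}$, up to logarithms (Han et al., 2019).

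The proofs build on ideas from outside copula theory. Recursion (1) is a continuous version of the monotone read-once branching programs of Meka and Zuckerman (2013), and we use their device of rounding states upwards and downwards. Gopalan et al. (2012) used related approximations in learning theory. Our addition is to allocate precision according to the quadratic variation of the rounded process, which produces the exponent $5/6$. The lower bound places the usual perturbations of a monotone boundary (see Han et al., 2019) at every site of a system of coalescing random walks. It is inspired by the sensitivity of such systems to rare changes of their steps (Howitt and Warren, 2009).

Section 2 defines the model and the estimator. Section 3 gives the entropy bound and the minimax theorem. Section 4 treats misspecification and estimated covariate laws, and Section 5 lists open questions. The proofs are in the Appendix.

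## 2 Theoretical Background

We observe $n$ independent copies $(Y_i,\boldsymbol X_i)$ of $(Y,\boldsymbol X)$. Throughout, $Y\in[0,1]$ and $\boldsymbol X$ has a density.

An *h-function* is a version of $P(U\le u\mid V=v)$ for a pair $(U,V)$ with uniform margins. It is nondecreasing in $u$ and satisfies $\int_0^1h(u|v)\,dv=u$. Consequently
$$\int_0^1|h(u|v)-h(u'|v)|\,dv=|u-u'|.\tag{3}$$
Thus a step of (1) does not amplify an earlier error on average, however steep $h$ is. Our only restriction concerns the second argument.

**Assumption A.** For every $u$, the interval $[0,1]$ can be partitioned into at most $K$ intervals on each of which $v\mapsto h(u|v)$ is monotone. The partition may depend on $u$.

Let $\mathcal H_K$ be the class of such h-functions. The class $\mathcal H_1$ contains every stochastically increasing or decreasing copula, including the Gaussian, Frank, Gumbel, Joe and positively dependent Clayton copulas. Student copulas belong to $\mathcal H_2$, and checkerboard copulas with $K$ columns belong to $\mathcal H_K$. For $K\ge2$ the regression function need not be monotone.

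**Notation.**

- $\|\cdot\|$ is the norm of $L^2(P_{\boldsymbol X})$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.
- For an ordered $s$-tuple $\pi$ of distinct indices, $R_\pi$ is the transform $R$ formed from $X_{\pi_1},\dots,X_{\pi_s}$.
- $\mathcal M_{s,K}$ is the set of functions $\mu$ on $[0,1]^s$ given by (1)–(2), with arbitrary $F_0$ and $h_1,\dots,h_s\in\mathcal H_K$.
- $\mathcal V_K(P_{\boldsymbol X})$ is the set of regression vines, in any order of the $d$ covariates, with covariate law $P_{\boldsymbol X}$ and h-functions in $\mathcal H_K$.

Let $\Pi$ be a set of candidate $s$-tuples, and let $\hat R_\pi$ be estimates of $R_\pi$ with values in $[0,1]^s$. They may use the sample and additional covariate data. Choose $(\hat\pi,\hat\mu)\in\Pi\times\mathcal M_{s,K}$ measurably so as to minimize, within $1/n$,
$$\frac1n\sum_{i=1}^n\{Y_i-\mu(\hat R_\pi(\boldsymbol X_i))\}^2,\tag{4}$$
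and set $\hat m=\hat\mu\circ\hat R_{\hat\pi}$. The Appendix shows that a finite search has the same guarantees, so measurability is not an obstacle.

**Assumption B.** Let $\boldsymbol X_0$ be a copy of $\boldsymbol X$ independent of all the data. There are $\eta,p\ge0$ such that
$$P\Big(\max_{\pi\in\Pi}\|\hat R_\pi(\boldsymbol X_i)-R_\pi(\boldsymbol X_i)\|_\infty>\eta\Big)\le p,\qquad i=0,\dots,n.$$

When $P_{\boldsymbol X}$ is known we take $\hat R_\pi=R_\pi$, so that $\eta=p=0$.

## 3 Main Results

### 3.1 The size of the model

The first theorem bounds the bracketing entropy of the model. The brackets also absorb small errors in the arguments.

**Theorem 3.1** *Let $d,K\ge1$, $0<\varepsilon\le1$ and $\eta\ge0$. There is a family of at most $\exp(CKd^{5/2}/\varepsilon^2)$ pairs of measurable functions $\mu^-,\mu^+:[0,1]^d\to[0,1]$, each satisfying $\int(\mu^+-\mu^-)\le\varepsilon+4Kd\eta$, such that every $\mu\in\mathcal M_{d,K}$ has a pair with*
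$$\mu^-(\boldsymbol v)\le\mu(\boldsymbol v')\le\mu^+(\boldsymbol v)\quad\text{whenever }\|\boldsymbol v-\boldsymbol v'\|_\infty\le\eta.$$

The exponent has a simple explanation. By (3), it suffices to describe each of the $d$ steps to accuracy $\varepsilon/d$, at about $d/\varepsilon$ values of $u$. The successive values in (1) form a bounded martingale, so a typical step has size at most about $d^{-1/2}$. Describing a monotone function of that size to accuracy $\varepsilon/d$ takes about $d^{1/2}/\varepsilon$ bits. The product of the three counts is $d^{5/2}/\varepsilon^2$.

### 3.2 The minimax risk

Our main result shows that this count is exact.

**Theorem 3.2** *There are universal constants $c,C>0$ such that, for all $d\ge4$, $K\ge1$, $n\ge1$ and every covariate law $P_{\boldsymbol X}$ with a density,*
$$c\,r_n\le\inf_{\tilde m}\ \sup_{\mathcal V_K(P_{\boldsymbol X})}\mathbb E\|\tilde m-m\|^2\le C\,r_n,\qquad r_n=\min\Big\{1,\Big(\frac{Kd^{5/2}}{n}\Big)^{1/3}\Big\}.$$
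*The infimum is over all estimators, which may use $P_{\boldsymbol X}$. The upper bound is attained by (4) with $\Pi$ the set of all permutations. The lower bound still holds if the order is known, $(Y,\boldsymbol X)$ is required to have a joint density and, when $K=1$, all the pair copulas in (1) are required to be stochastically increasing.*

A small squared error $\varepsilon$ therefore requires a sample size of order exactly $Kd^{5/2}/\varepsilon^3$. Dependence among the covariates has no effect on this order once their law is known, and neither does ignorance of their ordering. This is a worst-case statement. The hardest vines depend on $n$ and have irregular pair copulas, and smooth submodels may admit faster rates.

**Remark** Some information about $P_{\boldsymbol X}$ is indispensable, even for $d=2$ and $K=1$. Let $X_1$ and $Y$ be independent uniforms, and let $X_2=2Y+\zeta_{\lfloor JX_1\rfloor}$, where the $\zeta_i$ are bits. This is a regression vine, because $Y=V_2$. Give the bits independent fair priors. With probability at least $(1-n/J)/2$, a new point lies in an unvisited cell of $X_1$ and has $X_2\in[1,2]$. Two values of $m$ at distance $1/2$ are then equally likely. Letting $J\to\infty$ shows that the minimax risk over unrestricted unknown covariate laws is at least $1/32$ for every $n$.

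## 4 Consideration of Misspecification

The upper bound does not need the vine model to be true.

**Theorem 4.1** *Let $(Y,\boldsymbol X)$ have any law with $Y\in[0,1]$ and $\boldsymbol X$ absolutely continuous. Under Assumption B, the estimator (4) satisfies*
$$\mathbb E\|\hat m-m\|^2\le\inf_{\pi\in\Pi,\ \mu\in\mathcal M_{s,K}}\|\mu\circ R_\pi-m\|^2+C\Big\{\Big(\frac{Ks^{5/2}+\log|\Pi|}{n}\Big)^{1/3}+Ks\eta+p\Big\}.$$

The first term is the error of the best regression function in the model. It vanishes whenever the conditional mean has the form (2), even if the conditional law violates (1). Taking for $\Pi$ all ordered $s$-tuples gives $\log|\Pi|\le s\log d$, so the theorem also covers variable selection.

The covariate law enters only through $Ks\eta+p$. In particular, the total sample size is polynomial in $d$ for any covariate model in which Assumption B can be met with a number of observations polynomial in $d$, $1/\eta$ and $1/p$. The case of unknown margins is as follows.

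**Corollary 4.2** *Let the law of $(Y,\boldsymbol X)$ belong to $\mathcal V_K(P_{\boldsymbol X})$, and let $\Pi$ be the set of all permutations. Suppose that $R_\pi(\boldsymbol x)=\rho_\pi(F_1(x_1),\dots,F_d(x_d))$, where the maps $\rho_\pi:[0,1]^d\to[0,1]^d$ are known and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. If the margins are estimated empirically, then*
$$\mathbb E\|\hat m-m\|^2\le Cr_n+CK\Lambda d\sqrt{\log(2dn)/n}.$$
*For independent covariates with unknown margins, the risk is at most $CK^{2/3}r_n$.*

For consistency alone, Assumption A can be dropped. Let $h^K(u|v)$ be the average of $h(u|\cdot)$ over the interval $[i/K,(i+1)/K)$ containing $v$, and put $\delta_K(h)=\sup_u\int|h-h^K|(u|v)\,dv$.

**Corollary 4.3** *Let $P_{\boldsymbol X}$ be known, let $\Pi$ be the set of all permutations, and let $(Y,\boldsymbol X)$ be a regression vine with arbitrary pair copulas. Then*
$$\mathbb E\|\hat m-m\|^2\le\sum_{j=1}^d\delta_K(h_j)+Cr_n.$$
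*For each fixed such law, the risk tends to zero if $K\to\infty$ and $K/n\to0$.*

## 5 Conclusion and Future Works

For a bounded response and a known covariate law, vine regression escapes the curse of dimensionality under a purely qualitative condition on the pair copulas. The required sample size grows as $d^{5/2}$, and no estimator does better.

Three questions remain open here. Problem (4) is nonconvex, and we do not know whether a polynomial-time procedure, such as tree-by-tree fitting, attains the same rate. We do not claim that the term $Ks\eta$ in Theorem 4.1 is optimal. Finally, unbounded responses are not treated.

## Appendix

### Proof of Theorem 3.1

We first approximate a single function of $v$. In this proof $\|\cdot\|_2$ refers to Lebesgue measure.

**Lemma A.1** *For integers $K,q\ge1$ and $N\ge2$ there is a list of at most $\exp\{CK(q+\log N)\}$ step functions with the following property. Every $\varphi:[0,1]\to[-1,1]$ with at most $K$ monotone pieces has a majorant $\bar\varphi$ in the list such that $\int(\bar\varphi-\varphi)\le C(\|\varphi\|_2/q+1/N)$.*

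*Proof.* First let $K=1$. Let $\sigma$ be the smallest positive multiple of $1/N$ with $\sigma\ge\|\varphi\|_2$. It has $N$ possible values. By monotonicity, $|\varphi|\ge|\varphi(v)|$ on $[0,v]$ or on $[v,1]$. Hence $\varphi(v)^2\min(v,1-v)\le\sigma^2$.

For $1\le i\le\lceil\log_2N\rceil$, consider the two intervals of length $2^{-i-1}$ on which $2^{-i-1}<\min(v,1-v)\le2^{-i}$, assigning the point $1/2$ to the left one. There $|\varphi|\le H_i:=\sigma2^{(i+1)/2}$. Cut each interval into $q_i=\lceil q2^{-i/4}\rceil$ equal parts. On each part, let $\bar\varphi$ be the supremum of $\varphi$, rounded up to a multiple of $H_i/q_i$.

Within one interval the oscillations sum to at most $2H_i$ and the rounding errors to at most $H_i$. Its contribution to $\int(\bar\varphi-\varphi)$ is therefore at most
$$3H_i2^{-i-1}/q_i\le3\sigma2^{-i/4}/q.$$
The values of $\bar\varphi$ on it are given by a monotone sequence of $q_i$ integers in $[-q_i,q_i]$, and there are at most $16^{q_i}$ such sequences. On the remaining set, of measure at most $1/N$, put $\bar\varphi=1$. Since $\sum_iq_i\le C(q+\log N)$, the case $K=1$ follows.

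For general $K$, partition $[0,1]$ into $KN$ equal cells. Let $J_i$ be the union of the cells contained in the $i$th monotone piece. At most $K-1$ cells are left over, and on them we put $\bar\varphi=1$. The intervals $J_i$ are determined by their first and last cells, which can be chosen in at most $(eN)^{2K}$ ways. Apply the monotone case on each $J_i$ after rescaling. If $\sigma_i$ is the root mean square of $\varphi$ on $J_i$, the total excess is at most $C\sum_i|J_i|\sigma_i/q+C/N$. By the Cauchy–Schwarz inequality, $\sum_i|J_i|\sigma_i\le\|\varphi\|_2$. ∎

We now construct majorants of $\int_0^1G(y|\boldsymbol v')\,dy$. Put $N=\lceil d/\varepsilon\rceil+1$ and $\Gamma=\{0,1/N,\dots,1\}$, so that $N+1\le4d/\varepsilon$.

*Step 1: perturbed arguments.* Fix $j$ and $u\in\Gamma$. If $[v-\eta,v+\eta]$ lies in one monotone piece of $h_j(u|\cdot)$, put $h_j^*(u|v)=\max\{h_j(u|v-\eta),h_j(u|v+\eta)\}$. Otherwise put $h_j^*(u|v)=1$.

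Then $h_j^*(u|v)\ge h_j(u|v')$ whenever $|v-v'|\le\eta$. On each piece, outside a set of length at most $2\eta$, the function $h_j^*(u|\cdot)$ is a translate of $h_j(u|\cdot)$. Thus $\varphi_{j,u}:=h_j^*(u|\cdot)-u$ has at most $3K$ monotone pieces, and
$$0\le\int\varphi_{j,u}\le2K\eta.\tag{5}$$
Write $\sigma_{j,u}=\|\varphi_{j,u}\|_2$.

*Step 2: a rounded process.* Let $V_0,\dots,V_d$ be independent uniforms, with $V_0$ playing the role of $y$. Replace $F_0$, on each of $N$ equal cells, by its supremum rounded up to $\Gamma$. Let $M_0$ be this step function evaluated at $V_0$. There are at most $2\cdot4^N$ such step functions, and $\mathbb EM_0\le\int F_0+2/N$.

Set $Z=d^{3/4}(N+1)^{1/2}$. Suppose that the $\Gamma$-valued function $M_{j-1}$ of $V_0,\dots,V_{j-1}$ has been defined. Put
$$p_{j,u}=P(M_{j-1}=u),\qquad q_{j,u}=1+\big\lfloor (Z/\varepsilon)\sqrt{p_{j,u}\sigma_{j,u}}\big\rfloor .$$
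Take $\bar\varphi_{j,u}$ from Lemma A.1 with parameters $3K$, $q_{j,u}$ and $N$. On $\{M_{j-1}=u\}$, let $M_j$ be $\min\{1,u+\bar\varphi_{j,u}(V_j)\}$ rounded up to $\Gamma$.

We have $M_j\ge h_j^*(M_{j-1}|V_j)$ everywhere. Since each $h_j$ is nondecreasing in $u$, induction gives
$$M_d(y,\boldsymbol v)\ge G(y|\boldsymbol v')\quad\text{whenever }\|\boldsymbol v-\boldsymbol v'\|_\infty\le\eta.\tag{6}$$

*Step 3: quadratic variation.* By the left inequality in (5),
$$\mathbb EM_j^2\ge\sum_up_{j,u}\int(u+\varphi_{j,u})^2\ge\mathbb EM_{j-1}^2+\sum_up_{j,u}\sigma_{j,u}^2 .$$
Hence $\sum_{j,u}p_{j,u}\sigma_{j,u}^2\le1$. Also $\sum_{j,u}p_{j,u}=d$, and there are $d(N+1)$ pairs $(j,u)$. Hölder's inequality with exponents $4,4,2$ yields
$$\sum_{j,u}\sqrt{p_{j,u}\sigma_{j,u}}\le d^{1/4}\{d(N+1)\}^{1/2}=Z.\tag{7}$$

*Step 4: accuracy and counting.* Since $q_{j,u}\ge(Z/\varepsilon)\sqrt{p_{j,u}\sigma_{j,u}}$, Lemma A.1, (5) and (7) give
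$$\mathbb EM_d-\int F_0\le2Kd\eta+\frac{Cd}{N}+C\sum_{j,u}\frac{p_{j,u}\sigma_{j,u}}{q_{j,u}}\le2Kd\eta+C\varepsilon .$$
Moreover $\iint G=\int F_0$. By (6), the function $\int M_d(y,\boldsymbol v)\,dy$ is a majorant with mean excess at most $2Kd\eta+C\varepsilon$.

By (7) again,
$$\sum_{j,u}q_{j,u}\le S:=d(N+1)+Z^2/\varepsilon\le Cd^{5/2}/\varepsilon^2.$$
There are at most $2^S$ arrays $(q_{j,u})$ of positive integers with sum at most $S$. For each array, Lemma A.1 allows at most $\exp\{CK(S+d(N+1)\log N)\}$ choices of the functions $\bar\varphi_{j,u}$. These functions and $M_0$ determine $M_d$. As $\log N\le\sqrt N$, the total number of majorants is at most $\exp(CKd^{5/2}/\varepsilon^2)$.

The argument used only the monotonicity of $F_0$, the monotonicity and mean of each $h_j$, and Assumption A. It therefore applies to $1-F_0$ and $1-h_j(1-u|v)$, whose composition is $1-G$. This supplies minorants. Keep the pairs that arise from some $\mu$, and replace $\varepsilon$ by $\varepsilon/C$. ∎

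### Proof of Theorem 4.1

Write $P_n$ for the empirical measure. We use the following consequence of Bernstein's inequality (van der Vaart, 1998, Lemma 19.33). For $J$ functions with $|g|\le1$ and $Pg^2\le a$,
$$\mathbb E\max_g|(P_n-P)g|\le C\Big\{\sqrt{a\log(2J)/n}+\log(2J)/n\Big\}.\tag{8}$$
The next lemma is a standard truncated chaining argument; compare Han (2021).

**Lemma A.2** *Let $A\ge1$. Suppose that, for every $\varepsilon\in(0,1]$, a class $\mathcal F$ of $[0,1]$-valued functions is covered by at most $\exp(A/\varepsilon^2)$ brackets of $L^1(P)$-width at most $\varepsilon$. Then $\mathbb E\sup_{\mathcal F}|(P_n-P)f|\le C(A/n)^{1/3}$.*

*Proof.* We may assume that $r=(A/n)^{1/3}\le1$. Let $\varepsilon_i=2^{-i}$, and let $I$ be the largest index with $\varepsilon_I\ge r$. For each $f$ choose a $[0,1]$-valued bracket $[l_i,u_i]$ of width at most $\varepsilon_i$, with $[l_0,u_0]=[0,1]$.

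There are at most $\exp(2A/\varepsilon_i^2)$ increments $l_i-l_{i-1}$, each with second moment at most $3\varepsilon_i$. By (8), their total contribution is at most
$$C\sum_{i\le I}\big(\sqrt{r^3/\varepsilon_i}+r^3/\varepsilon_i^2\big)\le Cr.$$
Finally, $|(P_n-P)(f-l_I)|\le2r+|(P_n-P)(u_I-l_I)|$, and (8) bounds the expected maximum of the last term by $Cr$. ∎

Put $A=C(Ks^{5/2}+\log|\Pi|)$ with $C$ large, and $r=(A/n)^{1/3}$. We may assume that $r\le1$. Let $\mathcal L(f)=P(Y-f)^2$ and $\mathcal L_n(f)=P_n(Y-f)^2$. For $f=\mu\circ R_\pi$, write $f^\sharp=\mu\circ\hat R_\pi$. The suprema below run over $(\pi,\mu)$ and are dominated by measurable finite maxima.

Each $R_\pi(\boldsymbol X)$ is uniform, and a bracket for $f$ gives a bracket for $(Y-f)^2$ of at most twice the width. Theorem 3.1 with $\eta=0$ and Lemma A.2 show that $\Delta_1=\sup|\mathcal L_n(f)-\mathcal L(f)|$ has mean at most $Cr$.

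Next apply Theorem 3.1 with $\varepsilon=r$ and the given $\eta$. It provides at most $\exp(A/r^2)$ functions $w=(\mu^+-\mu^-)\circ R_\pi$, with values in $[0,1]$ and mean at most $a=r+4Ks\eta$. For every $f$, one of them satisfies
$$|f^\sharp-f|\le w+\mathbf 1\big\{\max_\pi\|\hat R_\pi-R_\pi\|_\infty>\eta\big\}.$$
These functions $w$ do not depend on the data. Since $A/(nr^2)=r\le a$, inequality (8) gives $\mathbb E\max_wP_nw\le Ca$. By Assumption B, both
$$\Delta_2=\sup|\mathcal L_n(f^\sharp)-\mathcal L_n(f)|\quad\text{and}\quad\Delta_3=\sup|\mathcal L(f^\sharp)-\mathcal L(f)|$$
have mean at most $C(a+p)$. The definition of $\hat m$ implies, for every $f$,
$$\mathcal L(\hat m)\le \mathcal L(f)+2\Delta_1+2\Delta_2+\Delta_3+1/n.$$
Subtract $\mathcal L(m)$, use $\mathcal L(g)-\mathcal L(m)=\|g-m\|^2$, and take expectations.

The same proof applies if (4) is minimized over one member of $\mathcal M_{s,K}$ from each bracket of width $r$. This set is finite, and the restriction increases the approximation term by at most $2r$. ∎

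### Proofs of Corollaries 4.2 and 4.3

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(\max_j\|\hat F_j-F_j\|_\infty>t)\le2de^{-2nt^2}$. Hence Assumption B holds with $p=1/n$ and $\eta=\Lambda\sqrt{\log(2dn)/(2n)}$, and Theorem 4.1 gives the first bound of Corollary 4.2. For independent covariates, $\Lambda=1$. If $r_n<1$, then $d\le n^{2/5}$ and
$$Kd\eta/r_n\le K^{2/3}n^{-1/10}\sqrt{\log(2n^{7/5})}\le CK^{2/3}.$$
If $r_n=1$, the second bound is trivial.

For Corollary 4.3, note that $h_j^K\in\mathcal H_K$. Let $\mu^K$ be built from $F_0$ and the $h_j^K$. By (3), step $j$ increases the mean absolute difference between the two recursions by at most $\delta_K(h_j)$. Hence
$$\int(\mu-\mu^K)^2\le\int|\mu-\mu^K|\le\sum_j\delta_K(h_j),$$
and Theorem 4.1 applies. For fixed $u$, the cell averages of $h(u|\cdot)$ converge in $L^1$. By (3), the map $u\mapsto\int|h-h^K|(u|v)\,dv$ is 2-Lipschitz. The convergence is therefore uniform in $u$, that is, $\delta_K(h)\to0$. ∎

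### Proof of Theorem 3.2

The upper bound is Theorem 4.1 with $s=d$ and $\eta=p=0$, because $\log d!\le d^{5/2}$.

For the lower bound, fix the order of the covariates and work with the uniform vector $\boldsymbol V=R(\boldsymbol X)$. Steps 1–5 use $V_2,\dots,V_d$ to construct a hard problem with a binary response. Step 6 uses $V_1$ to make the response continuous. We ignore the null event that a coordinate equals 1.

*Step 1: programs are vines.* A *monotone program* of length $q$ consists of finite totally ordered state sets $\Sigma_0=\{z_0\},\Sigma_1,\dots,\Sigma_q$, transitions $z_j=\gamma_j(z_{j-1},v_j)$, and a nondecreasing output map $\psi_q:\Sigma_q\to(0,1)$. Each $\gamma_j$ must be nondecreasing in the state, and nondecreasing in $v_j$ on each interval $[i/K,(i+1)/K)$.

**Lemma A.3** *For every monotone program there are $u_0\in(0,1)$ and $h_1,\dots,h_q\in\mathcal H_K$, Lipschitz in $u$ and vanishing at $u=0$, such that*
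$$1-h_q(\cdots h_1(u_0|v_1)\cdots|v_q)=\psi_q(z_q)\quad\text{almost everywhere.}$$
*If $K=1$, the corresponding copulas are stochastically increasing.*

*Proof.* Define backwards $\psi_{j-1}(z)=\int_0^1\psi_j(\gamma_j(z,v))\,dv$. Each $\psi_j$ is nondecreasing with values in $(0,1)$. For each value $t$ of $\psi_{j-1}$, choose a state $z$ with $\psi_{j-1}(z)=t$ and put $g_j(t|v)=\psi_j(\gamma_j(z,v))$. Two choices of $z$ give ordered functions of $v$ with equal integrals, so they agree almost everywhere.

Put $g_j(0|v)=0$ and $g_j(1|v)=1$, and interpolate linearly in $t$. Then $g_j$ is nondecreasing and Lipschitz in $t$, has integral $t$ over $v$, and is nondecreasing in $v$ on each of the $K$ intervals. Take $h_j(u|v)=1-g_j(1-u|v)$ and $u_0=1-\psi_0(z_0)$. ∎

*Step 2: a fair sign with many parameters.* Let $W$ be a positive even integer and $Q=2W-1$. A *table* is a map
$$\omega:\{0,\dots,W-1\}\times\{0,\dots,KW-1\}\to\{0,1\}$$
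with $\omega(a,2i)+\omega(a,2i+1)=1$ for all $a$ and $i$. It has $KW^2/2$ free bits. Given three independent uniform inputs $(v,v',v'')$, put $a=\lfloor Wv\rfloor$, $a'=\lfloor KWv'\rfloor$ and
$$z=a+(a'\bmod W)+\omega(a,a'),\qquad \xi_\omega=\begin{cases}+1&\text{if }v''+z/Q\ge1,\\-1&\text{otherwise.}\end{cases}$$
The value $z$ is nondecreasing in $a$, and nondecreasing in $v'$ on each interval $[i/K,(i+1)/K)$. Thus the successive states $a,z,\xi_\omega$ obey the monotonicity rules of a program.

Since $0\le z\le Q$ and $\mathbb Ez=Q/2$, the sign $\xi_\omega$ is fair for every table. If two tables differ in $H$ free bits, then
$$P(\xi_\omega\ne\xi_{\omega'})=\frac{2H}{KW^2Q}\le\frac1Q.\tag{9}$$

*Step 3: a system of walks.* Suppose that $d\ge15$. Put $\ell=\lfloor\sqrt{(d-3)/12}\rfloor$, $L=8\ell$ and $T=\ell^2$. We use $12T+2\le d-1$ inputs and ignore the others.

The first input $v$ gives $S_0=2\lfloor(4\ell+1)v\rfloor$, which is uniform on $\{0,2,\dots,L\}$. The sites $0$ and $L$ are absorbing. Step $t\in\{1,\dots,T\}$ reads four fresh triples of inputs, numbered $0,1,2,3$. Let $i(t)$ be the exponent of 2 in $t$. A walker at $0<k<L$ selects the triple numbered by the digit of weight $4^{i(t)}$ in the base-4 expansion of $\lfloor k/2\rfloor$. It moves to $k+\xi_{\omega(t,k)}$, where the sign is computed from that triple and a table $\omega(t,k)$. A last input $v$ gives
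$$f=\mathbf 1\{v+S_T/L\ge1\},\qquad \beta=\tfrac14+\tfrac12f.$$

This is a monotone program with output $\beta$. To see this, order the states within a step lexicographically, first by the site $k$ and then by the internal state of Step 2. Reading an input leaves $k$ unchanged and acts monotonically on the internal state. Before step $t$, all unabsorbed sites have the parity of $t-1$, so distinct ones are at least 2 apart. The moves by $\pm1$ therefore preserve their weak order, and also their order relative to $0$ and $L$.

Call $(t,k)$ *active* if $2\ell\le k<6\ell$ and $k\equiv t-1\pmod 2$. There are $2\ell^3$ active pairs. Fix the other tables once and for all. Let $\theta\in\{0,1\}^b$, with $b=K\ell^3W^2$, list the free bits of the active tables.

For every $\theta$, the process $S$ is a simple symmetric random walk absorbed at $0$ and $L$. By reversing paths, $(4\ell+1)P(S_{t-1}=k)$ equals the probability that a walk from $k$ avoids $\{0,L\}$ for $t-1$ steps. For active $(t,k)$, Kolmogorov's inequality bounds this probability below by $1-T/(2\ell)^2=3/4$. Hence
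$$P(S_{t-1}=k)\ge1/L\quad\text{for every active }(t,k).\tag{10}$$

*Step 4: distances.*

**Lemma A.4** *Let $W\ge\ell$. If $\theta$ and $\theta'$ differ in at least $b/8$ bits, then*
$$c\,\ell/W\le P(f_\theta\ne f_{\theta'})\le\ell/W.\tag{11}$$

*Proof.* Run the two walks $S$ and $S'$ on the same inputs. Their difference $D_t=S_t-S_t'$ is an integer-valued martingale with $D_0=0$. Write $\Delta=\mathbb E|D_T|$, so that $P(f_\theta\ne f_{\theta'})=\Delta/L$.

Walkers at distinct sites cannot cross in one step. Therefore $|D|$ has zero drift when $D\ne0$. When both walkers are at $k$ before step $t$, the gap becomes 2 with the probability $\rho_{t,k}$ given by (9), and otherwise stays 0. This probability vanishes unless $(t,k)$ is active. Thus
$$\Delta=2\sum_{\text{active }(t,k)}P(S_{t-1}=S'_{t-1}=k)\,\rho_{t,k}.\tag{12}$$
In particular $\Delta\le2T/Q$, which proves the upper bound.

For the lower bound we control the expected time spent apart. For $1\le g\le L$, define
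$$\mathcal T_g=\sum_{t=0}^{T-1}P(|D_t|=g),\qquad \mathcal N_g=\sum_{t=1}^TP(|D_{t-1}|=g,\ D_t\ne D_{t-1}).$$
The process $(|D_t|-g)_+$ is a submartingale. When $|D_{t-1}|=g$, its conditional drift is at least half the conditional mean of $|D_t-D_{t-1}|$. This is at least half the conditional probability that $D$ moves. Hence $\mathcal N_g\le2\Delta$.

Let $g<L$. If $g$ is even, let $i_g$ be the largest $i$ for which $4^i$ divides $g/2$. If $g$ is odd, put $i_g=0$. We claim that, when $i(t)=i_g$ and $|D_{t-1}|=g$, the difference moves at step $t$ with conditional probability at least $1/2$.

- If one walker is absorbed, the other is not, and $D$ certainly moves.
- If neither is absorbed, then $g$ is even and the two values of $\lfloor k/2\rfloor$ differ by $g/2$. Their digits of weight $4^{i_g}$ are different. The walkers read different triples and take independent fair steps.

The steps with $i(t)=i_g$ recur with period $\tau_g=2^{i_g+1}$. So if $|D_t|=g$ and $t\le T-\tau_g$, the next move of $D$ occurs within $\tau_g$ steps with conditional probability at least $1/2$. Each move from level $g$ is counted in this way by at most $\tau_g$ values of $t$. Each of the fewer than $\tau_g$ remaining values of $t$ contributes at most $\mathbb E|D_t|\le\Delta$. Consequently
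$$\mathcal T_g\le2\tau_g\mathcal N_g+\tau_g\Delta\le5\tau_g\Delta.$$
Now $\sum_{g<L}\tau_g\le\sum_{i\ge0}L4^{-i}2^{i+1}=4L$, and Markov's inequality gives $\mathcal T_L\le T\Delta/L$. The expected time apart is thus
$$\mathcal T:=\sum_g\mathcal T_g\le161\,\ell\Delta.$$

By (9), $\sum\rho_{t,k}\ge\ell^3/(4Q)$ and $\rho_{t,k}\le1/Q$. Combining this with (10), (12) and $Q\ge\ell$, we obtain
$$\Delta\ge\frac2L\sum\rho_{t,k}-\frac{2\mathcal T}{Q}\ge\frac{\ell^2}{16Q}-322\,\Delta .$$
Hence $\Delta/L\ge c\,\ell/W$. ∎

If $4\le d\le14$, use a single table instead, with $f=\mathbf 1\{\xi_\omega=1\}$, $\ell=1$ and $b=KW^2/2$. Then (11) follows directly from (9). In all cases $\ell\ge c\sqrt d$ and $b\ge K\ell^3W^2/2$.

*Step 5: Fano's inequality.* Let $W$ be the smallest even integer with
$$W\ge C_1\max\{\ell,(n/(K\ell^2))^{1/3}\},$$
where $C_1$ is a large universal constant. Then $b\ge8$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\Theta\subset\{0,1\}^b$ of at least $2^{b/8}$ points with pairwise Hamming distances at least $b/8$. By (11), distinct points of $\Theta$ satisfy
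$$\|\beta_\theta-\beta_{\theta'}\|^2\ge\delta^2:=c\,\ell/W,\qquad\text{and}\qquad \ell/W\ge c\,r_n.\tag{13}$$

Let $B$ be Bernoulli with mean $\beta_\theta$ given $\boldsymbol X$. The Kullback–Leibler divergence between the Bernoulli laws with means $1/4$ and $3/4$ is less than 1. The laws of $(\boldsymbol X_i,B_i)_{i\le n}$ therefore have pairwise divergences at most
$$n\ell/W\le K\ell^3W^2/C_1^3\le2b/C_1^3.$$
Let $\theta$ be uniform on $\Theta$. By Fano's inequality, every guess of $\theta$ from these data, randomized or not, is wrong with probability at least
$$1-\frac{2b/C_1^3+\log2}{(b/8)\log2}\ge\frac12 .\tag{14}$$

*Step 6: a continuous response.* Apply Lemma A.3 to the program for $\beta_\theta$. Let $H_\theta(u|v_2,\dots,v_d)$ be the resulting composition of h-functions, and let $U$ have this conditional distribution function given $\boldsymbol X$. Then $U$ has a conditional density, is marginally uniform, and is independent of $V_1$. The variable $B=\mathbf 1\{U>u_0\}$ has conditional mean $\beta_\theta$.

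Take an integer $J\ge2$ and numbers $\zeta_0,\dots,\zeta_{J-1}\in[0,1]$. Define the nondecreasing function $\alpha(v)=(i+\zeta_i)/J^2$, where $i=\lfloor Jv\rfloor$, and put
$$Y=\tfrac12\{B+\alpha(V_1)+U/J^3\}\in[0,1].$$
For fixed $V_1$, this is a strictly increasing, piecewise affine function of $U$. Hence $(Y,\boldsymbol X)$ has a joint density. Writing $\Psi(y|v)=P(Y\le y\mid V_1=v)$, we also have
$$P(Y\le y\mid\boldsymbol X)=H_\theta\big(\Psi(y|V_1)\,\big|\,V_2,\dots,V_d\big).$$
The function $F_0$ is the average of the $J$ continuous nondecreasing functions $\Psi(\cdot|v)$. So $h_1(F_0(y)|v)=\Psi(y|v)$ defines an h-function, and it is nonincreasing in $v$. This law therefore belongs to $\mathcal V_K(P_{\boldsymbol X})$ and meets the additional restrictions in the theorem. Its regression function satisfies $|m-\beta_\theta/2|\le1/J$.

Now let the $\zeta_i$ be independent uniforms, independent of $\theta$, and put $Y_i^0=\{B_i+\alpha(V_{i,1})\}/2$. With probability at least $1-n^2/J$, the indices $\lfloor JV_{i,1}\rfloor$ are distinct. On that event, condition on $\theta$ and all $(\boldsymbol X_i,U_i)$. The variables $2Y_i$ are then independent and uniform on intervals of length $J^{-2}$. The same holds for the $2Y_i^0$, with intervals shifted by at most $J^{-3}$. Replacing the $Y_i$ by the $Y_i^0$ thus changes the joint law of $\theta$ and the data by at most $(n^2+n)/J$ in total variation.

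The sample $(\boldsymbol X_i,Y_i^0)$ can be generated from $(\boldsymbol X_i,B_i)$ without knowing $\theta$. By (14), every guess based on $(\boldsymbol X_i,Y_i)_{i\le n}$ is wrong with probability at least $1/2-(n^2+n)/J$.

Given an estimator $\tilde m$, guess the point of $\Theta$ for which $\beta_\theta$ is nearest to $2\tilde m$. By (13), a wrong guess implies $\|\tilde m-m\|\ge\delta/4-1/J$. Letting $J\to\infty$ gives
$$\sup\mathbb E\|\tilde m-m\|^2\ge\delta^2/32\ge c\,r_n.\qquad∎$$
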